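# Estimation of a Regression Function with Sharp Change Surfaces Using a Weighted Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every dictionary of $N$ unit vectors, however strongly correlated, has weights for which the Lasso is almost as accurate as an exhaustive search for the best single vector. The weights come from a convex programme that involves only the dictionary and a bound on the signal-to-noise ratio. If this bound and $N$ are polynomial in the sample size $n$, the excess risk is at most $n^{-1+o(1)}$.

We apply this to functions on $[0,1]^d$, $d\ge2$, with jumps or cusps along finitely many $C^\gamma$ surfaces, $\gamma>1$, and with bounded amplitudes in $B^s_{p,\infty}$, $s\ge d^2(1/p-1/2)$. The parameters of the class are assumed known. In white noise, or on a uniform random design with the loss taken at the design points, a weighted Lasso attains the minimax rate up to a factor $\exp(C\sqrt{\log n\log\log n})$. Its dictionary and weights do not depend on the responses. For planar images with $C^\gamma$ edges and pieces the rate is $n^{-\gamma/(\gamma+1)+o(1)}$, which beats the curvelet rate $n^{-2/3}$ for every $\gamma>2$.

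*Keywords:* Convex penalty; Correlated dictionary; Edge estimation; Lasso; Rate of convergence; Sharp change point problem.

## 1. Introduction

There are two common ways to estimate a function that has singularities. One is to search for the singularities and then smooth between them. The other is to minimize the squared error plus a convex penalty fixed in advance, as in soft thresholding, total variation denoising and the Lasso. An estimator of the second kind never amplifies a perturbation of the data, whereas a search is discontinuous in the data. This paper asks how much accuracy is lost by giving up the search.

Suppose that we observe

$$Y_i=g(x_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where the errors are independent of each other and of the design, and $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$. We also consider the white noise model

$$dY(x)=g(x)\,dx+\sigma_n\,dW(x),\qquad x\in[0,1]^d,\quad \sigma_n=\sigma/\sqrt n. \tag{2}$$

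For $d=1$, Park and Kim (2004) locate a jump with boundary wavelets and estimate the two sides separately. This reduces the Gibbs phenomenon. The search does not improve the exponent of the integrated risk, because wavelet thresholding already tolerates isolated jumps (Hall and Patil (1995)).

In the plane the known results leave a gap. If the edges and the pieces are of class $C^\gamma$, the minimax risk is of order $n^{-\gamma/(\gamma+1)}$. It is attained by edge detection (Korostelev and Tsybakov (1993)) and, up to a logarithm, by a search among bandlet bases (Dossal, Le Pennec and Mallat (2011)). Thresholding in the fixed curvelet frame of Candès and Donoho (2004) gives $n^{-2/3}$ up to logarithms when $\gamma\ge2$. Dossal, Le Pennec and Mallat point out that no fixed representation is known to reach the optimal rate for $\gamma>2$, and Schäfer (2016) shows that changing the scaling of curvelets does not help. We know of no convex penalty for which a better exponent than $2/3$ has been proved on these classes.

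A natural remedy is to apply the Lasso to a dictionary of curved edge pieces. Such a dictionary is very strongly correlated, while the usual fast rates for the Lasso need restricted eigenvalue or similar conditions (Bickel, Ritov and Tsybakov (2009)). Without them the Lasso can lose a power of $n$ on very sparse signals (Dalalyan, Hebiri and Lederer (2017); Zhang, Wainwright and Jordan (2017)). Kelner et al. (2023, 2024) repair the Lasso by enlarging or rescaling the dictionary, for covariances with few outlying eigenvalues or with latent structure. The $Q$-aggregate (Dai, Rigollet and Zhang (2012)) needs no condition on the dictionary and solves a convex programme. However, its implied penalty is a convex function minus a multiple of the squared norm, so it is not a convex penalty.

We show that, when the signal is close to a multiple of one dictionary element, suitable weights remove the need for any condition on correlations. The same is true for one element from each of many orthogonal dictionaries. This is enough to reach the minimax exponent for jumps and cusps along surfaces of any smoothness $\gamma>1$. Thus the question about fixed representations has a positive answer if the representation is used through $\ell^1$-penalized least squares.

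Section 2 constructs the weights and gives an oracle inequality. Section 3 treats function estimation. Section 4 gives an example in which equal weights fail, and Section 5 contains the proofs.

## 2. Replacing a search by a convex penalty

### 2.1. The weighted Lasso

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, where $\nu$ is the empirical measure of the design in (1) and Lebesgue measure in (2). Write $\langle Y,f\rangle$ for $n^{-1}\sum_iY_if(x_i)$ or $\int f\,dY$, respectively. In this section the design is fixed and arbitrary.

A dictionary is a family of at most $N$ unit vectors $a_j$, called atoms. Let $V$ be their span. Given weights $w_j\ge1$, define

$$\operatorname{pen}(f)=\min\Big\{\sum_jw_j|c_j| : f=\sum_jc_ja_j\Big\},\qquad f\in V,$$

$$\hat g=\arg\min_{f\in V}\Big\{\tfrac12\|f\|^2-\langle Y,f\rangle+\lambda\operatorname{pen}(f)\Big\},\qquad \lambda=\sigma_n\sqrt{6\log(2N)}. \tag{3}$$

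This is the weighted Lasso. For orthonormal atoms and unit weights it is soft thresholding.

If $g$ is a multiple of an atom, least squares search over the atoms has risk $O(\lambda^2)$, whatever their correlations. Our aim is to come close to this with (3).

### 2.2. Choice of the weights

Fix $T\ge3$, which will bound the signal-to-noise ratio, and put

$$\kappa=1+2\log(2N),\qquad \Lambda=4\kappa\exp\big(2\sqrt{\log T\,\log\kappa}\big). \tag{4}$$

Let $\|\cdot\|_F$ denote the Frobenius norm.

**Theorem 1** *For every dictionary of at most $N$ atoms there are weights $w_j\ge1$, vectors $b_j\in V$ and linear maps $A_j:V\to V$ such that, for all $i$ and $j$,*

$$|\langle b_i,a_j\rangle|+\|a_j-A_ia_j\|\le w_j, \tag{5}$$

$$\|b_j\|+\|A_j\|_F+T\big(w_j-\langle b_j,a_j\rangle\big)\le\Lambda. \tag{6}$$

Conditions (5) and (6) form a second-order cone programme in $O(N^3)$ variables, determined by $N$, $T$ and the Gram matrix. Any solution may be used. The vector $b_i$ is an approximate dual certificate for $a_i$, in the sense of Fuchs (2004). The map $A_i$ selects the few directions in which noise is allowed to pass. The second term of (5) reserves enough room to remove the remaining noise.

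Now let the dictionary be divided into *blocks* whose spans are mutually orthogonal, with at most $N$ atoms in all. A single block is allowed. Choose the weights by solving (5) and (6) within each block. For a block with one atom $a$, take $w=1$, $b=a$ and $A$ the identity.

**Theorem 2** *Let $v$ be a linear combination of $k$ atoms from distinct blocks, with $\|v\|\le T\sigma_n$. Then, for every $g\in L^2(\nu)$, the estimator (3) satisfies*

$$E\|\hat g-g\|^2\le\|v-g\|^2+6k\Lambda^2\lambda^2+4\sigma_n^2 .$$

If $N$ and $T$ are polynomial in $n$, then $\Lambda^2\lambda^2\le\sigma_n^2\exp(C\sqrt{\log n\log\log n})$. For polynomial $T$, the bound remains $\sigma_n^2n^{o(1)}$ as long as $\log N=n^{o(1)}$. This has a consequence for sparse linear regression.

**Corollary 3** *In (1), let $M$ arbitrary covariates be given, fix $c>0$, and suppose that $k\log(2M)=n^{o(1)}$. There is a norm on the span of the covariates, not depending on the responses, for which penalized least squares satisfies*

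$$E\|\hat g-g\|^2\le\sigma^2n^{-1+o(1)}$$

*uniformly over all linear combinations $g$ of $k$ covariates with $\|g\|\le\sigma n^c$.*

Indeed, take $T=n^{c+1/2}$ and a single block. It consists of a $1/T$-net of the unit sphere in the span of each set of $k$ covariates. Then $N\le(3MT)^k$, and $g$ is within $\sigma_n$ of a multiple of one atom, so Theorem 2 applies.

**Remark 1** The norm in Corollary 3 is not separable in the original covariates. There is therefore no conflict with the lower bound of Zhang, Wainwright and Jordan (2017) for separable penalties.

## 3. Function estimation

Let $d\ge2$, $\alpha\ge0$, $\gamma>1$, $1\le p\le\infty$ and $s>0$, with

$$s\ge d^2(1/p-1/2). \tag{7}$$

Condition (7) is automatic for $p\ge2$. Write $t_+^0=1\{t>0\}$. For fixed $L$ and $C_0$, let $\mathcal G$ be the class of functions on $[0,1]^d$ of the form

$$g=\sum_{l=1}^Lf_l\prod_{j=1}^L(\rho_{lj})_+^\alpha ,$$

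where

(a) $\sup|f_l|\le C_0$ and $\|f_l\|_{B^s_{p,\infty}}\le C_0$;

(b) $\|\rho_{lj}\|_{C^\gamma}\le C_0$, and $|\rho_{lj}|+|\nabla\rho_{lj}|\ge1/C_0$ everywhere.

The surfaces $\{\rho_{lj}=0\}$ carry jumps when $\alpha=0$ and cusps of order $\alpha$ when $\alpha>0$. They may cross or touch, so corners and junctions are included. Taking $\rho_{lj}\equiv1$ removes a factor. Put

$$\beta=\min\Big\{\frac{2s}{d},\ \frac{2\gamma}{d},\ \frac{(2\alpha+1)\gamma}{d-1}\Big\}.$$

Choose a dyadic length $\ell$ such that $K=\ell^{-(d-1)}\asymp n^{1/(1+\beta)}$. Dyadic cubes of side $\ell$ are called *leaves*. Our dictionary has two parts.

*Wavelets.* Let $r_n=\lceil\log^2n\rceil$, and consider polynomials of degree at most $r_n$ as elements of $L^2(\nu)$. Take an orthonormal basis of these polynomials on $[0,1]^d$. For each dyadic cube $I$ larger than a leaf, add an orthonormal basis of the functions that vanish outside $I$, are polynomial on each child of $I$, and are orthogonal to the polynomials on $I$. These are the multiwavelets of Alpert (1993), formed with respect to $\nu$. Each of them is a block by itself.

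*Templates.* Let $r=\lceil\max(s,\gamma)\rceil$. A template on a leaf $I$ is a function

$$1_I\sum_{l=1}^LF_l\prod_{j=1}^L(R_{lj})_+^\alpha .$$

Here $F_l$ and $R_{lj}$ are polynomials of degree at most $r$. Their coefficients, after $I$ is rescaled to the unit cube, lie in $n^{-1}\mathbb Z\cap[-n,n]$. From each template subtract its $L^2(\nu)$ projection on the polynomials of degree at most $r_n$ on $I$. The nonzero remainders, normalized, form the block of $I$. Templates of this kind go back to the wedgelets of Donoho (1999) and the surflets of Chandrasekaran et al. (2009), who also combine them with wavelets.

The blocks are mutually orthogonal, and there are at most $N=n^C$ atoms for a constant $C$. Let $\hat g$ be the estimator (3), with the weights of Section 2.2 and $T=n$.

**Theorem 4** *Assume (7). Consider model (2), or model (1) with independent design points uniform on $[0,1]^d$. There is a constant $C$, depending only on $\sigma$ and the parameters of $\mathcal G$, such that for all large $n$,*

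$$\sup_{g\in\mathcal G}E\|\hat g-g\|^2\le n^{-\beta/(1+\beta)}\exp\big(C\sqrt{\log n\log\log n}\big).$$

The exponent cannot be improved by any method. The next statement follows from the usual hypercube argument; for jumps, see Korostelev and Tsybakov (1993).

**Theorem 5** *In the setting of Theorem 4, suppose that $C_0$ is sufficiently large and that the errors in (1) are $N(0,\sigma^2)$. Then, for some $c>0$ and all large $n$,*

$$\inf_{\tilde g}\sup_{g\in\mathcal G}E\|\tilde g-g\|^2\ge c\,n^{-\beta/(1+\beta)},$$

*where the infimum is over all estimators.*

**Remark 2** For $d=2$ we have $\beta=\min(s,\gamma)$. With $s=\gamma$ the rate is $n^{-\gamma/(\gamma+1)+o(1)}$. For example, $\gamma=3$ gives the exponent $3/4$, against $2/3$ for curvelets.

**Remark 3** The dictionary is fixed before the responses are seen, but it depends on $n$ and on the parameters of $\mathcal G$. We do not prove that one penalty adapts to all values of $\beta$. Also, (3) is a joint minimization within each block, and we make no claim about thresholding the atoms one at a time.

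**Remark 4** The factor $\exp(C\sqrt{\log n\log\log n})$ is larger than the logarithmic factors achieved by searching. We do not know whether it is necessary. The dictionary and the programme for the weights have polynomial size, but the exponent is large. The results concern what a convex penalty can achieve, and the estimator is not proposed for practical use as it stands.

## 4. An example

Theorem 2 fails with equal weights, even if the penalty level is chosen from the data.

Let $e_0,\dots,e_M$ be orthonormal, and let $Y=g+\xi$ with $\xi$ standard normal. Put $\delta=M^{-1/2}$, $T=M^{3/2}$ and $g=Te_0$. The atoms are

$$e_0,\qquad a_j^\pm=(e_0\pm\delta e_j)/\sqrt{1+\delta^2},\quad 1\le j\le M.$$

Let $\tilde g$ be the Lasso with unit weights at any level $\lambda\ge0$, and let $z=Y-\tilde g$. A prime denotes the coordinates $1,\dots,M$. The optimality conditions give

$$|z_0|\le\lambda,\qquad |z_0|+\delta|z_j|\le\lambda\sqrt{1+\delta^2}.$$

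Suppose first that $|z_0|=\lambda$. Then $|z_j|\le\lambda\delta/2$ for $j\ge1$, so $\|z'\|\le|z_0|/2$. Since $\tilde g-g=\xi-z$,

$$\|\tilde g-g\|\ge\tfrac23\big(\|\xi'\|-|\xi_0|/2\big).$$

Suppose next that $|z_0|<\lambda$. Then $e_0$ has coefficient zero. Moreover, $a_j^+$ and $a_j^-$ cannot have nonzero coefficients of the same sign, as this would force $|z_0|>\lambda$. Hence

$$|\tilde g_0|\le\delta^{-1}\sum_{j\ge1}|\tilde g_j|\le M\|\tilde g'\|.$$

So either $|\tilde g_0-T|\ge T/2$ or $\|\tilde g'\|\ge\sqrt M/2$.

Together the two cases give $E\|\tilde g-g\|^2\ge cM=cT^{2/3}$ for large $M$. With the weights of Theorem 1, the same dictionary gives risk $T^{o(1)}$.

## 5. Proofs

Throughout, $C$ denotes a constant whose value may change from line to line.

### 5.1. Proof of Theorem 1

By duality, an obstruction to the weights is a stationary chain on the atoms that has small drift but moves in many directions. A similar use of Markov chains appears in the work of Ball (1992) on Lipschitz extensions. We exclude such chains by an entropy argument. Controlling a one-step change by a Hellinger distance, and then by an entropy increment, is an idea used for harmonic functions by Benjamini et al. (2015). We combine it with the removal of a subspace and iterate over time scales.

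Let $\Omega$ be a set of at most $2N$ elements. Matrices indexed by $\Omega$ act on functions by $(Qu)(x)=\sum_yQ(x,y)u(y)$. Their rows need not sum to one.

**Lemma 6** *Let $Q$ have nonnegative entries, and let $u:\Omega\to V$, $x_0\in\Omega$ and $m\ge1$. There are subspaces $S_{i,x}\subset V$ of dimension at most $m+1$ such that*

$$\sum_{i=0}^{m-1}\sum_{x,y}Q^i(x_0,x)Q(x,y)\operatorname{dist}\big((Q^{m-1-i}u)(y),S_{i,x}\big)\le\kappa\sum_yQ^m(x_0,y)\|u(y)\|. \tag{8}$$

*Proof.* Let $U$ be the sum on the right. If $U=0$, the left side also vanishes. Otherwise let $X_0=x_0$, and give the path $(X_1,\dots,X_m)=(x_1,\dots,x_m)$ the probability

$$U^{-1}Q(x_0,x_1)\cdots Q(x_{m-1},x_m)\|u(x_m)\|.$$

This is an inhomogeneous Markov chain (a Doob transform). Put $\vartheta_z=u(z)/\|u(z)\|$ where $u(z)\ne0$, and $U_{i+1}=Q^{m-1-i}\|u\|$. Then

$$\Pr(X_i=x,X_{i+1}=y)=\frac{Q^i(x_0,x)Q(x,y)U_{i+1}(y)}{U},\qquad E(\vartheta_{X_m}\mid X_{i+1}=y)=\frac{(Q^{m-1-i}u)(y)}{U_{i+1}(y)}.$$

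Terms of (8) with $U_{i+1}(y)=0$ vanish. The left side of (8) therefore equals

$$U\sum_{i=0}^{m-1}E\operatorname{dist}\big(E(\vartheta_{X_m}\mid X_{i+1}),S_{i,X_i}\big). \tag{9}$$

Fix $i$. Let $(p_z)$ and $(q_z)$ be the conditional laws of $X_m$ given $X_i$ and given $X_{i+1}$. The operator $\Gamma=\sum_zp_z\,\vartheta_z\otimes\vartheta_z$ has trace one. Let $S_{i,X_i}$ be spanned by $\sum_zp_z\vartheta_z$ and $m$ leading eigenvectors of $\Gamma$. Every unit vector $e$ orthogonal to this space satisfies

$$\sum_zp_z\langle e,\vartheta_z\rangle=0,\qquad\sum_zp_z\langle e,\vartheta_z\rangle^2\le1/m.$$

Put $H^2=\sum_z(\sqrt{q_z}-\sqrt{p_z})^2$, and note that

$$q_z-p_z=2\sqrt{p_z}\,(\sqrt{q_z}-\sqrt{p_z})+(\sqrt{q_z}-\sqrt{p_z})^2 .$$

The Cauchy–Schwarz inequality gives

$$\Big\langle e,\sum_zq_z\vartheta_z\Big\rangle\le\frac{2H}{\sqrt m}+H^2\le2H^2+\frac1m .$$

Thus the distance in (9) is at most $2H^2+1/m$.

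Now $H^2\le\sum_zq_z\log(q_z/p_z)$. By the Markov property, the expectation of the right side is

$$\operatorname{Ent}(X_m\mid X_i)-\operatorname{Ent}(X_m\mid X_{i+1}),$$

where $\operatorname{Ent}$ is Shannon entropy. These differences sum to $\operatorname{Ent}(X_m)\le\log(2N)$. Hence (9) is at most $U\{2\log(2N)+1\}=\kappa U$. ∎

**Lemma 7** *Let $a(x)$, $x\in\Omega$, be unit vectors in $V$. Let $\mu$ be a probability vector and $P$ a matrix with nonnegative entries such that $\mu P=\mu$. Put*

$$\Delta=\sum_x\mu(x)\|a(x)-(Pa)(x)\|.$$

*For all integers $m\ge2$ and $J\ge1$ there are subspaces $S_x$ of dimension at most $J(m+1)$ such that*

$$\sum_{x,y}\mu(x)P(x,y)\operatorname{dist}(a(y),S_x)\le(\kappa/m)^J+m\kappa^{J-1}\Delta .$$

*Proof.* Define

$$\mathcal E(t,D)=\sum_x\mu(x)\min_{\dim S\le D}\sum_yP^t(x,y)\operatorname{dist}(a(y),S).$$

Invariance of $\mu$ gives $\mathcal E(t,0)=1$. Since $a-P^ta=\sum_{i<t}P^i(a-Pa)$, it also gives

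$$\sum_x\mu(x)\|a(x)-(P^ta)(x)\|\le t\Delta. \tag{10}$$

We claim that

$$\mathcal E(t,D+m+1)\le\frac\kappa m\,\mathcal E(mt,D)+\frac{mt}2\Delta. \tag{11}$$

For each $x_0$, let $S(x_0)$ attain the minimum in $\mathcal E(mt,D)$, and let $\Pi$ be the projection on its orthogonal complement. Apply Lemma 6 with $Q=P^t$ and $u=\Pi a$. The space $S(x_0)+S_{i,x}$ has dimension at most $D+m+1$, and

$$\operatorname{dist}\big(a(y),S(x_0)+S_{i,x}\big)\le\operatorname{dist}\big((Q^{m-1-i}\Pi a)(y),S_{i,x}\big)+\|a(y)-(Q^{m-1-i}a)(y)\| .$$

Multiply by $\mu(x_0)Q^i(x_0,x)Q(x,y)$, and sum over $x_0$, $x$, $y$ and $0\le i<m$.

Since $\mu Q^i=\mu$, the left side becomes at least $m\,\mathcal E(t,D+m+1)$. By (8), the first term on the right becomes at most $\kappa\,\mathcal E(mt,D)$. By (10), the second becomes at most $\sum_i(m-1-i)t\Delta\le m^2t\Delta/2$. This proves (11).

Apply (11) with $t=1,m,\dots,m^{J-1}$. Because $\kappa\ge2$,

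$$\mathcal E(1,J(m+1))\le(\kappa/m)^J+\frac{m\Delta}2\sum_{l=0}^{J-1}\kappa^l\le(\kappa/m)^J+m\kappa^{J-1}\Delta .\qquad∎$$

*Construction of the weights.* Let $\Omega$ consist of the symbols $\pm j$, with $a(\pm j)=\pm a_j$. Take

$$J=\Big\lceil\sqrt{\log T/\log\kappa}\Big\rceil,\qquad m=\lceil T^{1/J}\rceil,\qquad B=m\kappa^{J-1},\qquad\eta=(\kappa/m)^J .$$

Then $m\ge2$ and $J(m+1)\le B^2$. Let $\mathcal C$ be the compact convex set of families $(b_x,A_x)_{x\in\Omega}$ with $\|b_x\|\le B$ and $\|A_x\|_F\le B$. On $\mathcal C$ consider the continuous convex functions

$$G_{xy}=\langle b_x-b_y,a(y)\rangle+\|a(y)-A_xa(y)\|.$$

We show that

$$\min_{\mathcal C}\max_{x,y}G_{xy}\le\eta. \tag{12}$$

By the minimax theorem, it is enough to prove $\min_{\mathcal C}\sum_{x,y}\pi(x,y)G_{xy}\le\eta$ for every probability $\pi$ on $\Omega^2$. By continuity we may assume that $\pi$ is strictly positive.

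Put $\mu(y)=\sum_x\pi(x,y)$ and $P(x,y)=\pi(x,y)/\mu(x)$. Then $\mu P=\mu$, and

$$\sum_{x,y}\pi(x,y)\langle b_x-b_y,a(y)\rangle=-\sum_x\mu(x)\langle b_x,a(x)-(Pa)(x)\rangle .$$

Choose $b_x$ of norm $B$ in the direction of $a(x)-(Pa)(x)$, or zero if that vector vanishes. The last sum then equals $-B\Delta$. Let $A_x$ be the orthogonal projection on the space $S_x$ of Lemma 7, so that $\|A_x\|_F\le B$. That lemma gives

$$\sum_{x,y}\pi(x,y)\|a(y)-A_xa(y)\|\le\eta+B\Delta .$$

Adding the two contributions proves (12).

The set $\{\max_{x,y}G_{xy}\le\eta\}$ is convex, and it is invariant under $(b_x,A_x)\mapsto(-b_{-x},A_{-x})$. By averaging, we may assume that $b_{-x}=-b_x$ and $A_{-x}=A_x$. Taking $x=\pm i$ and $y=j$ now gives (5) with

$$w_j=\langle b_j,a_j\rangle+\eta .$$

In particular $w_j\ge0$. Replace each $b_j$ by $b_j+a_j$ and each $w_j$ by $w_j+1$. This preserves (5) and the displayed identity, and makes $w_j\ge1$.

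Finally put $\tau=\sqrt{\log T\log\kappa}$. Then $\kappa^{J-1}\le e^\tau$, $m\le2e^\tau$ and $T\eta\le\kappa^J$. The left side of (6) is at most

$$2B+1+\kappa^J\le(5+\kappa)e^{2\tau}\le\Lambda .\qquad∎$$

### 5.2. Proof of Theorem 2

Let $\xi\in V$ represent the noise, so that $\langle Y,f\rangle=\langle g+\xi,f\rangle$ for $f\in V$. In both models $Ee^{\langle\xi,f\rangle}\le e^{\sigma_n^2\|f\|^2/2}$.

Write $v=\sum_ic_ia_i$, where $i$ runs over the $k$ chosen atoms. They are orthogonal, so $|c_i|\le T\sigma_n$. Put $b=\sum_i\operatorname{sign}(c_i)b_i$. Let $A$ equal $A_i$ on the span of the block of each chosen $a_i$, and zero on the other blocks. By (5), (6) and $w_j\ge1$,

$$|\langle b,a_j\rangle|+\|a_j-Aa_j\|\le w_j\ \text{ for all }j,\qquad\|b\|^2+\|A\|_F^2\le k\Lambda^2. \tag{13}$$

For a chosen atom we also have

$$\|a_i-A_ia_i\|\le w_i-\langle b_i,a_i\rangle\le\Lambda/T. \tag{14}$$

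Let $\mathcal B$ be the event that $|\langle\xi,a_j-Aa_j\rangle|\le\lambda\|a_j-Aa_j\|$ for every $j$. Then

$$\Pr(\mathcal B^c)\le2Ne^{-\lambda^2/(2\sigma_n^2)}=(2N)^{-2}.$$

Define $z=\lambda b+1_{\mathcal B}(\xi-A^*\xi)$. By (13), $|\langle z,a_j\rangle|\le\lambda w_j$ for all $j$. Hence $\langle z,f\rangle\le\lambda\operatorname{pen}(f)$ on $V$. By (14),

$$\lambda\operatorname{pen}(v)-\langle z,v\rangle\le2\lambda\frac{\Lambda}{T}\sum_i|c_i|\le2k\lambda\sigma_n\Lambda .$$

We finish as in Koltchinskii, Lounici and Tsybakov (2011). The optimality condition for (3) gives

$$\begin{aligned}\langle g-\hat g,v-\hat g\rangle&\le\lambda\operatorname{pen}(v)-\lambda\operatorname{pen}(\hat g)-\langle\xi,v-\hat g\rangle\\&\le\langle z-\xi,v-\hat g\rangle+2k\lambda\sigma_n\Lambda .\end{aligned}$$

Twice the left side equals $\|\hat g-g\|^2+\|\hat g-v\|^2-\|v-g\|^2$. Therefore

$$\|\hat g-g\|^2\le\|v-g\|^2+\|z-\xi\|^2+4k\lambda\sigma_n\Lambda .$$

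Here $z-\xi=\lambda b-1_{\mathcal B}A^*\xi-1_{\mathcal B^c}\xi$. The sub-Gaussian moment bounds give $E\|A^*\xi\|^2\le\sigma_n^2\|A\|_F^2$ and $E\|\xi\|^4\le16N^2\sigma_n^4$. The latter implies $E\|\xi\|^21_{\mathcal B^c}\le2\sigma_n^2$. Thus

$$E\|z-\xi\|^2\le2\lambda^2\|b\|^2+2\sigma_n^2\|A\|_F^2+4\sigma_n^2 .$$

The theorem follows from (13), $\sigma_n\le\lambda$ and $\Lambda\ge1$. ∎

### 5.3. Proof of Theorem 4

We construct an approximation $v$ of $g$ that does not depend on the design. We may assume $p\le2$, since $B^s_{p,\infty}\subset B^s_{2,\infty}$ for $p>2$. Write $\rho$ for any of the $\rho_{lj}$.

*Step 1. Two preliminary bounds.* By (b) and $\gamma>1$, the unit cube splits into boundedly many cubes, on each of which either $\rho$ or one fixed partial derivative of $\rho$ stays away from zero. Hence

$$\operatorname{vol}\{|\rho|\le t\}\le Ct,\qquad t>0. \tag{15}$$

Let $E_I(f)$ be the error of best approximation of $f$ in $L^2(I,dx)$ by polynomials of degree at most $r$. Put $s'=s-d(1/p-1/2)$. By (7), $s'\ge s(d-1)/d>0$. Summing over the dyadic cubes $I$ of side $h$, we have

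$$\sum_IE_I(f_l)^p\le Ch^{s'p}. \tag{16}$$

To see this, recall that the best piecewise polynomial approximation of $f_l$ at scale $h$ has $L^p$ error $O(h^s)$ (DeVore and Popov (1988)). Telescope these approximations over the scales $h'\le h$. On $I$, the $L^2$ norm of a piecewise polynomial at scale $h'$ is at most $C(h')^{-d(1/p-1/2)}$ times its $L^p$ norm. Minkowski's inequality and a geometric sum give (16).

*Step 2. A partition.* Start from the unit cube. Split a dyadic cube $I$ of side $h>\ell$ if either

(i) $\inf_I|\rho_{lj}|\le C_1Kh^d$ for some $l,j$, or

(ii) $E_I(f_l)>n^{-1/2}$ for some $l$.

Here $C_1\ge1$ is a large constant. Let $\mathcal P$ be the resulting partition.

Note that $Kh^d\ge h$. So a cube satisfying (i) lies in a set $\{|\rho|\le CKh^d\}$, and by (15) there are at most $CK$ such cubes of each size. By (16), the number of cubes of side $h$ satisfying (ii) is at most

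$$\min\{h^{-d},\,C(h^{s'}\sqrt n)^p\}\le Cn^{d/(2s+d)}\le CK.$$

Consequently at most $CK\log n$ cubes are split, and $|\mathcal P|\le CK\log n$.

*Step 3. The amplitudes.* On each $I\in\mathcal P$, replace $f_l$ by its $L^2(I,dx)$ projection $F_l$ on the polynomials of degree at most $r$. By (a), $F_l$ is bounded by a constant, and so are its coefficients in rescaled coordinates. On leaves, round these coefficients to $n^{-1}\mathbb Z$.

The cubes that are not leaves contribute at most $|\mathcal P|/n$ to the integrated squared error. By (16) and $p\le2$, the leaves contribute at most $C(\ell^{2s'}+n^{-2})$. Also $\ell^{2s'}\le K^{-2s/d}\le K^{-\beta}$.

*Step 4. The singular factors.* On each $I\in\mathcal P$, replace $\rho$ by its Taylor polynomial $R$ of degree $\lceil\gamma\rceil-1$ at the centre $x_I$. On leaves, round its coefficients as before.

Put $\alpha'=\min(\alpha,1/2)$. For $t,t'$ in a bounded interval and $|t-t'|\le\delta\le C$,

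$$|t_+^\alpha-(t')_+^\alpha|\le C\delta(\delta+|t|)^{\alpha'-1}. \tag{17}$$

For $|t|\le2\delta$ this holds because both powers are $O(\delta^{\alpha'})$. For $|t|>2\delta$ it follows from the mean value theorem.

On leaves we use $\delta=C(\ell^\gamma+n^{-1})$. Square (17) and sum over dyadic ranges of $|\rho|$, using (15). The integrated squared error is at most

$$C\delta^{2\alpha'+1}\log n\le C(K^{-\beta}+n^{-1})\log n .$$

On any other cube, of side $h$, we use $\delta=Ch^\gamma$. Since (i) fails, every point of the cube satisfies $h^d\le|\rho(x)|/K$ and $|\rho(x)|\ge C_1h\ge\ell$. By (15) and (17), these cubes contribute at most

$$CK^{-2\gamma/d}\int_{|\rho|\ge\ell}|\rho|^{2\gamma/d+2\alpha'-2}\,dx\le C\big(K^{-2\gamma/d}+\ell^{2\gamma+2\alpha'-1}\big)\log n .$$

Since $(\gamma-1)(1-2\alpha')\ge0$, we have $2\gamma+2\alpha'-1\ge\gamma(2\alpha'+1)$. So this contribution is at most $CK^{-\beta}\log n$.

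On these same cubes, $|R-R(x_I)|\le Ch\le|R(x_I)|/2$ if $C_1$ is large. Thus $R_+^\alpha$ is either zero or given by a geometrically convergent binomial series. Truncating the series replaces it by a polynomial of degree $O(\log n)$, with uniform error at most $1/n$.

*Step 5. Conclusion.* Let $v$ be obtained from $g$ by making all these replacements. All factors are uniformly bounded, so $\sup|v|\le C$ and

$$\int(v-g)^2\,dx\le C(K^{-\beta}+K/n)\log n .$$

For large $n$, $v$ is a template on each leaf of $\mathcal P$, and a polynomial of degree at most $r_n$ on every other cube of $\mathcal P$. Its expansion therefore involves only the initial polynomials, the wavelets of the cubes that were split, and at most one atom for each leaf of $\mathcal P$. These atoms lie in distinct blocks, and their number is $k\le Cr_n^dK\log n$. Moreover $\|v\|\le C\le T\sigma_n$ for large $n$.

Apply Theorem 2, conditionally on the design in model (1). In both models $E\|v-g\|^2=\int(v-g)^2dx$. Hence

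$$E\|\hat g-g\|^2\le C(K^{-\beta}+K/n)\,\Lambda^2(\log n)^{2d+2}.$$

The result follows from $K\asymp n^{1/(1+\beta)}$ and from (4), with $T=n$ and $\kappa\le C\log n$. ∎

### 5.4. Proof of Theorem 5

Let $\varphi_k$ be translates, with disjoint supports, of a fixed smooth nonnegative bump dilated to width $h$. Let $\omega_k\in\{0,1\}$, and let $c$ be small. Unless specified below, $f_l=0$ and $\rho_{lj}=1$. The following three families lie in $\mathcal G$.

1. Take $f_1=ch^s\sum_k\omega_k\varphi_k$. There are about $h^{-d}$ bits, each changing $g$ by a function of squared $L^2(dx)$ norm $\asymp h^{2s+d}$.

2. If $\alpha>0$, take $f_1=1$ and $\rho_{11}=1+ch^\gamma\sum_k\omega_k\varphi_k$. There are about $h^{-d}$ bits, with squared norm $\asymp h^{2\gamma+d}$.

3. If $\alpha<1/2$, take $f_1=1$ and $\rho_{11}=x_d-\frac12-ch^\gamma\sum_k\omega_k\varphi_k(x_1,\dots,x_{d-1})$. There are about $h^{-(d-1)}$ bits, with squared norm $\asymp h^{d-1+(2\alpha+1)\gamma}$.

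In each case choose $h$ so that the squared norm is of order $1/n$. The changes $\delta_k$ caused by different bits are uniformly bounded and have disjoint supports. Assouad's lemma, applied conditionally on the design in (1), bounds the minimax risk below by a constant times

$$\sum_kE\Big[\|\delta_k\|^2\,\Phi\big(-\|\delta_k\|/(2\sigma_n)\big)\Big],$$

where $\Phi$ is the standard normal distribution function.

In (2), $n\|\delta_k\|^2\asymp1$. In (1), $n\|\delta_k\|^2=\sum_i\delta_k(x_i)^2$ has mean of order one and bounded variance. By the Paley–Zygmund and Markov inequalities, it lies in a fixed compact subinterval of $(0,\infty)$ with probability bounded away from zero. So each bit contributes at least a constant times $1/n$.

The three families give lower bounds of order $n^{-b/(1+b)}$, with $b=2s/d$, $b=2\gamma/d$ and $b=(2\alpha+1)\gamma/(d-1)$. When $\alpha=0$ the second value is at least the third. When $\alpha\ge1/2$ the third is at least the second. Hence an available family always attains $b=\beta$. ∎

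## References

Alpert, B. K., 1993. A class of bases in $L^2$ for the sparse representation of integral operators. SIAM J. Math. Anal. 24, 246–262.

Ball, K., 1992. Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. 2, 137–172.

Benjamini, I., Duminil-Copin, H., Kozma, G., Yadin, A., 2015. Disorder, entropy and harmonic functions. Ann. Probab. 43, 2332–2373.

Bickel, P. J., Ritov, Y., Tsybakov, A. B., 2009. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist. 37, 1705–1732.

Candès, E. J., Donoho, D. L., 2004. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. Comm. Pure Appl. Math. 57, 219–266.

Chandrasekaran, V., Wakin, M. B., Baron, D., Baraniuk, R. G., 2009. Representation and compression of multidimensional piecewise functions using surflets. IEEE Trans. Inform. Theory 55, 374–400.

Dai, D., Rigollet, P., Zhang, T., 2012. Deviation optimal learning using greedy $Q$-aggregation. Ann. Statist. 40, 1878–1905.

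Dalalyan, A. S., Hebiri, M., Lederer, J., 2017. On the prediction performance of the Lasso. Bernoulli 23, 552–581.

DeVore, R., Popov, V., 1988. Interpolation of Besov spaces. Trans. Amer. Math. Soc. 305, 397–414.

Donoho, D. L., 1999. Wedgelets: nearly minimax estimation of edges. Ann. Statist. 27, 859–897.

Dossal, C., Le Pennec, E., Mallat, S., 2011. Bandlet image estimation with model selection. Signal Process. 91, 2743–2753.

Fuchs, J.-J., 2004. On sparse representations in arbitrary redundant bases. IEEE Trans. Inform. Theory 50, 1341–1344.

Hall, P., Patil, P., 1995. Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. Ann. Statist. 23, 905–928.

Kelner, J., Koehler, F., Meka, R., Rohatgi, D., 2023. Feature adaptation for sparse linear regression. Advances in Neural Information Processing Systems 36.

Kelner, J., Koehler, F., Meka, R., Rohatgi, D., 2024. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. Proceedings of the 37th Conference on Learning Theory.

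Koltchinskii, V., Lounici, K., Tsybakov, A. B., 2011. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. Ann. Statist. 39, 2302–2329.

Korostelev, A. P., Tsybakov, A. B., 1993. Minimax Theory of Image Reconstruction. Springer, New York.

Park, C.-W., Kim, W.-C., 2004. Estimation of a regression function with a sharp change point using boundary wavelets. Statist. Probab. Lett. 66, 435–448.

Schäfer, M., 2016. The role of $\alpha$-scaling for cartoon approximation. arXiv:1612.01036.

Zhang, Y., Wainwright, M. J., Jordan, M. I., 2017. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electron. J. Statist. 11, 752–799.
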